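# When Unlearning Keeps Grammars Short

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner makes a *U-shape* when it gives up a correct hypothesis for a wrong one and later becomes correct again. Baliga, Case, Merkle, Stephan and Wiehagen showed that U-shapes are never needed for explanatory learning of languages from positive data. We ask whether they can still be avoided if the final grammar has to be short.

In general they cannot, and each U-shape counts. For every $n\ge 1$, some class of languages can be learned with at most $n$ U-shapes and with final grammars only a constant number of bits longer than the shortest ones. For any learner of this class with fewer U-shapes, every function that bounds its final grammars in terms of the shortest ones computes $K'$, the jump of the halting problem. This degree is exact: every explanatorily learnable class has a non U-shaped learner with a $K'$-recursive bound. In particular, for *parsimonious* learners, those with a recursive bound, the number of U-shapes gives a strict hierarchy.

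For learning total recursive functions the hierarchy collapses. There, $u$ U-shapes can be removed by adding $2\log_2(u+1)+O(1)$ bits to the final program, and logarithmic cost is unavoidable. Still, some classes of functions can be learned parsimoniously only with unboundedly many U-shapes.

We also characterize the classes of languages having a parsimonious learner that never changes a correct grammar.

Mathematical Subject Classification: 03D25, 03D80, 68Q32

## 1 Introduction

Children learning English may say 'caught', later 'catched', and finally 'caught' again [18]. A familiar explanation is that a table of memorized forms competes with a rule, and that the rule is attractive because it is short. The present paper asks whether a demand for short hypotheses can by itself force a learner to unlearn.

We work in Gold's model [14]. A learner reads a *text*, an enumeration of a language $L$, and outputs grammars. It **EX**-*learns* $L$ if, on every text for $L$, its outputs converge to one grammar for $L$. Baliga, Case, Merkle, Stephan and Wiehagen [3] proved that every **EX**-learnable class has a learner without U-shapes. They also proved that every such class has a *second-time decisive* learner, one that returns to each abandoned language at most once. Case and Moelius [9] strengthened the first result: the learner can be made *strongly non U-shaped*, so that it never replaces a correct grammar, even by an equivalent one. For functions, Schäfer-Richter [20] had shown that no return to an abandoned hypothesis is needed at all.

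U-shapes are known to become necessary when convergence is relaxed to behaviourally correct [3, 13] or vacillatory [6] convergence, and under certain memory limitations [8]. Carlucci and Case [5] survey these results. Here we keep Gold's convergence criterion and give the learner unlimited memory.

Our starting point is the way U-shapes are removed in [3]. Each hypothesis carries a string on which the original learner is supposed to have locked. If this supposition fails, the hypothesis deliberately makes itself wrong, a device now called *poisoning* [17]. The final grammar therefore contains a locking sequence and may be very long. Is this growth a defect of the construction, or is it the price of not unlearning?

Call $h$ a *size bound* for a learner if its final grammars for $L$ are at most $h(\mathrm{Min}(L))$, where $\mathrm{Min}(L)$ is the least grammar for $L$. A learner with a recursive size bound is *parsimonious*. The notion is due to Freivalds [12], and Kinber [16] showed that it restricts learning. Chen [11] showed that function classes learnable with boundedly many mind changes can be learned parsimoniously. Languages were treated in [7, 15], and limit-recursive size bounds in [1]. We know of no earlier work relating size bounds to U-shapes.

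The first main result (Theorem 6) says that the growth is unavoidable, even if only one U-shape is to be saved. For every $n\ge1$, some class has a learner with at most $n$ U-shapes and a linear size bound, while every size bound of a learner with fewer U-shapes computes $K'$. Thus both positive results of [3] mentioned above fail for parsimonious learners. The hierarchies by number of U-shapes and by number of returns were proposed for study in the last section of [3]. They collapse for **EX**, but parsimony makes both strict.

Section 4 shows that $K'$ is the exact price (Corollary 11). It also characterizes strongly non U-shaped parsimonious learning (Theorem 12).

The second main result (Theorem 13 in Section 5) shows that functions behave differently. Their U-shapes can be exchanged for logarithmically many bits, so any fixed number of them is dispensable. Nevertheless, parsimonious learners of functions may need unboundedly many (Theorem 15). Section 6 summarizes the results.

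## 2 Parsimonious Learning

A *string* is a finite sequence of natural numbers and pause symbols. The set of numbers in $\sigma$ is $\mathrm{rng}(\sigma)$, and $\sigma$ is *over* $L$ if $\mathrm{rng}(\sigma)\subseteq L$. The empty string is $\lambda$ and the prefix relation is $\preceq$. A text for $L$ is an infinite such sequence whose set of numbers is $L$. Learners are total recursive functions on strings. We write $\langle\cdot,\cdot\rangle$ for Cantor's pairing function, $K$ for the halting problem, and $K_s$ for the part of $K$ enumerated in $s$ steps.

We fix an acceptable numbering $\varphi$ which is *optimal* [21]. This means that for every uniformly partial recursive family $(\psi_z)$ there are a recursive $g$ and a constant $c$ with $\varphi_{g(z)}=\psi_z$ and $g(z)\le c(z+1)$. Recursive functions obeying such an inequality are called *linear*. Let $W_e$ be the domain of $\varphi_e$, with finite approximations $W_{e,s}$, and call $e$ a *grammar* for $W_e$. In an arbitrary acceptable numbering the separations and degree bounds below remain true, with recursive size bounds in place of linear ones.

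**Definition 1.** *Let $\mathrm{Min}(L)$ be the least grammar for $L$. A function $h$ is a* size bound *for $M$ on a class $\mathcal C$ iff, on every text for every $L\in\mathcal C$, the learner $M$ converges to a grammar $e$ for $L$ with $e\le h(\mathrm{Min}(L))$. A learner with a recursive size bound is* parsimonious. **MEX** *is the collection of classes with a parsimonious learner.*

A linear size bound means that the final grammar, written in binary, is only a constant number of bits longer than the shortest one.

**Definition 2.** *The* number of U-shapes *of $M$ on a text for $L$ is the supremum of all $n$ for which the text has prefixes*
$$\sigma_0\prec\tau_1\prec\sigma_1\prec\dots\prec\tau_n\prec\sigma_n\quad\text{with all }W_{M(\sigma_i)}=L\text{ and all }W_{M(\tau_i)}\ne L.\tag{1}$$
*$M$ is* non U-shaped *on $\mathcal C$ iff this number is $0$ on all texts for members of $\mathcal C$. It is* strongly non U-shaped *on $\mathcal C$ iff, on these texts, it never changes a correct grammar. It is* $n$-th time decisive *iff (1) holds for no strings and no language $L$ whatsoever.*

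An $n$-th time decisive learner makes fewer than $n$ U-shapes. We write $\mathbf U_n$ for the collection of classes with a parsimonious learner making at most $n$ U-shapes on each text for a member. We write **SNU** for the collection of classes with a parsimonious, strongly non U-shaped learner.

The following remarks collect tools for later proofs.

**Remark 3.** Partition $\mathbb N$ into the blocks $I_r=\{2^r-1,\dots,2^{r+1}-2\}$. Given r.e. languages $L_z$ for $z\in I_r$, call $L_z$ *incompressible* if $\mathrm{Min}(L_z)\ge 2^r-1$. In that case
$$z\le 2\,\mathrm{Min}(L_z)\qquad\text{and}\qquad r\le\mathrm{Min}(L_z).$$
If the $2^r$ languages are distinct, one of them is incompressible, since only $2^r-1$ grammars are smaller than $2^r-1$.

**Remark 4.** Let $h$ be any function and let $q$ be recursive. Suppose that, whenever $W_p$ is finite, there is an $i\le q(p)$ with $W_p\subseteq\{0,\dots,h(i)\}$. Then $K'\le_T h$.

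To see this, let $H(p)=\max\{h(i):i\le q(p)\}$. Given $x$, apply $H$ to a grammar for the set which contains only the stage at which $x$ enters $K$, if there is one. The result bounds that stage, so $K\le_T h$. Further, $W_p$ is finite iff it has no element above $H(p)$, which can be decided from $h$ and $K$. Finally, $\{p:W_p\text{ is finite}\}\equiv_T K'$. Size gaps of this degree go back to Meyer's work on restricted programming languages [19].

**Remark 5.** A *function learner* reads the initial segments $f{\upharpoonright}t=f(0)\dots f(t-1)$ of a total recursive function and outputs programs. We let $\mathrm{Min}(f)$ be the least grammar for the graph of $f$. This number and the least program for $f$ bound each other linearly. Definitions 1 and 2 carry over.

Each function learner induces a text learner for the graphs. It is applied to the longest initial segment that can be read off the data, and its output is converted to a grammar by a linear translation. Along a text these segments only grow. Hence the induced learner makes no additional U-shapes, and it is strongly non U-shaped if the original one is. A size bound $h$ turns into $c(h+1)$ for a constant $c$.

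## 3 The Limits of Learning with Few U-Shapes

This section proves the first main result.

**Theorem 6.** *For every $n\ge1$ there is a class $\mathcal C_n$ of recursive languages with the following properties.*

(a) *$\mathcal C_n$ has an $(n+1)$-th time decisive learner with a linear size bound. In particular, this learner makes at most $n$ U-shapes.*

(b) *If a learner* **EX**-*learns $\mathcal C_n$ with fewer than $n$ U-shapes on each text for a member of $\mathcal C_n$, then every size bound for it on $\mathcal C_n$ computes $K'$.*

**Corollary 7.** *For every $n\ge1$ we have $\mathbf U_{n-1}\subsetneq\mathbf U_n$. Moreover, parsimonious $(n+1)$-th time decisive learners learn strictly more classes than parsimonious $n$-th time decisive learners. Both separations persist if the more restricted learner is allowed a limit-recursive size bound.*

**Proof of the theorem.** As in [13], we force a learner to leave an infinite language by putting a finite subset of it into the class. A size bound leaves the learner only finitely many possible final grammars for the infinite language. We cannot tell which of them are correct, so we treat all of them at once, using a single finite set. This is done $n$ times in succession.

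Let $X_z=\{\langle z,x\rangle:x\in\mathbb N\}$. For $y\in I_{\langle z,s\rangle}$, let
$$D_y=\{\langle z,x\rangle:x\le s\}\cup\{\langle z,s+2+y\rangle\}.$$
The numbers $z$, $s$ and $y$ can be read off $D_y$. Distinct sets $D_y$ from the same block are incomparable under inclusion.

Consider the following procedure with oracle $K$ and input $z\in I_{\langle m,p\rangle}$. It first searches for the least $b$ with $W_p\subseteq\{0,\dots,b\}$. It then sets $R_0=\{\lambda\}$ and $s_0=0$, and performs the following steps for $\ell=1,\dots,n$.

1. For each $\rho\in R_{\ell-1}$ and each $i\le b$, ask whether some $\sigma\succeq\rho$ over $X_z$ has $\varphi_m(\sigma)=i$. If so, find one. Let $S_\ell$ be the finite set of strings found.
2. Let $s_\ell$ be the least $s>s_{\ell-1}$ such that
   - $s$ exceeds every $x$ for which $\langle z,x\rangle$ occurs in a string of $S_\ell$;
   - $s$ exceeds the number of computation steps made before entering the present step;
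   - $K_s$ contains every query so far answered positively.
3. Find $y_\ell\in I_{\langle z,s_\ell\rangle}$ such that $D_{y_\ell}$ is incompressible.
4. For each $\sigma\in S_\ell$, search for a string $\tau\succeq\sigma$ over $D_{y_\ell}$ such that $\varphi_m(\tau)$ is defined and $W_{\varphi_m(\tau)}\subseteq D_{y_\ell}$. Let $R_\ell$ be the finite set of strings found.

Step 3 succeeds by Remark 3, because $K$ decides whether $W_i$ equals a given finite set. The search for $b$ and the searches in Step 4 may run forever. The numbers $s_\ell$ with $\ell\ge1$ that get defined are called the *values* of $z$. There are at most $n$ of them.

The class $\mathcal C_n$ contains, for every $z$,

- each set $D_{y_\ell}$ found in Step 3;
- the set $X_z$, provided that it is incompressible and the procedure halts on $z$.

Our learner will have to guess the values without the oracle. Say that $s$ is *announced* for $z$ if the run with oracle $K_s$ enters Step 2 of some round within $s$ computation steps and obtains the number $s$ there. This is decidable, since Step 2 always terminates in such a run. An announced $s$ is *cancelled* if some query which that run answered negatively before obtaining $s$ belongs to $K$. It is *cancelled by time $t$* if such a query belongs to $K_t$.

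*Claim 1. The values of $z$ are exactly the announced numbers that are not cancelled. If the procedure halts on $z$, only finitely many numbers are announced for $z$.*

If $s$ is announced and not cancelled, all answers used to obtain it are true, so $s$ is a value. Conversely, let $s$ be a value. By the last two conditions in Step 2, the run with $K_s$ agrees with the true run up to that step and enters it within $s$ computation steps. So $s$ is announced and not cancelled. If the true run halts, the run with $K_s$ coincides with it for all large $s$, and then obtains only $s_1,\dots,s_n$. This proves the claim.

For $y\in I_{\langle z,s\rangle}$ put
$$V_y=\begin{cases}X_z&\text{if $s$ is announced for $z$ and cancelled,}\\ D_y&\text{otherwise.}\end{cases}$$
These sets are uniformly r.e., since $D_y\subseteq X_z$. Take linear functions $g_0,g_1$ with $W_{g_0(z)}=X_z$ and $W_{g_1(y)}=V_y$.

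Define a learner $M$ as follows. If $\mathrm{rng}(\sigma)$ is empty, $M(\sigma)$ is a fixed grammar for $\emptyset$. If it meets two of the sets $X_z$, then $M(\sigma)$ is a fixed grammar for $\mathbb N$. Otherwise $\mathrm{rng}(\sigma)\subseteq X_z$ for a unique $z$. In this case $M(\sigma)=g_1(y)$ if $\mathrm{rng}(\sigma)=D_y$, where $y\in I_{\langle z,s\rangle}$ and $s$ is announced and not cancelled by time $|\sigma|$. If there is no such $y$, then $M(\sigma)=g_0(z)$.

*Claim 2. $M$ learns $\mathcal C_n$ with a linear size bound.*

On a text for $D_{y_\ell}$, Claim 1 shows that $M$ converges to $g_1(y_\ell)$ and that this grammar is correct. If $X_z\in\mathcal C_n$, only finitely many numbers are announced for $z$. Every text for $X_z$ eventually outgrows the finitely many corresponding sets $D_y$, so $M$ converges to $g_0(z)$. The languages in $\mathcal C_n$ are incompressible, so Remark 3 gives a linear size bound.

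*Claim 3. $M$ is $(n+1)$-th time decisive.*

Along any text, $M$ conjectures $\emptyset$ only on an initial interval and $\mathbb N$ only on a final interval. In between, the data lie in one set $X_z$. There the conjectured language is $X_z$, except while the range of the data is a set $D_y$ with $y\in I_{\langle z,s\rangle}$ for a value $s$. A guess based on a cancelled number is no exception, since then $V_y=X_z$.

Each exceptional $D_y$ is conjectured on a single interval. The ranges along a text form a chain, so each value contributes at most one such $D_y$. Thus $X_z$ is interrupted at most $n$ times, and no other language is ever returned to.

*Claim 4. Part (b) holds.*

Let $E=\varphi_m$ be a learner as in (b), with size bound $h$. Let $W_p$ be finite, and choose $z\in I_{\langle m,p\rangle}$ with $X_z$ incompressible.

Every $\sigma\in S_\ell$ is over $D_{y_\ell}$, a member of $\mathcal C_n$. Since $E$ learns this set, all searches in Step 4 succeed. Hence the procedure halts and $X_z\in\mathcal C_n$.

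Suppose that $h(\mathrm{Min}(X_z))\le b$. Then every string over $X_z$ has an extension over $X_z$ on which $E$ outputs a grammar $i\le b$ for $X_z$. Start with $\tau_0=\lambda$. Given $\tau_{\ell-1}\in R_{\ell-1}$, take such an $i$ for $\tau_{\ell-1}$. Step 1 puts into $S_\ell$ a string $\sigma_{\ell-1}\succeq\tau_{\ell-1}$ with $E(\sigma_{\ell-1})=i$. Step 4 puts into $R_\ell$ a string $\tau_\ell\succeq\sigma_{\ell-1}$ on which $E$ conjectures a finite set. Finally, extend $\tau_n$ to a string $\sigma_n$ over $X_z$ on which $E$ is correct. On a text for $X_z$ beginning with $\sigma_n$, the learner $E$ makes at least $n$ U-shapes, a contradiction.

Therefore $W_p\subseteq\{0,\dots,h(\mathrm{Min}(X_z))\}$. Also $\mathrm{Min}(X_z)\le\max\{g_0(z'):z'\in I_{\langle m,p\rangle}\}$, which is a recursive function of $p$. Remark 4 gives $K'\le_T h$. □

**Remark 8.** Claim 4 does not use syntactic convergence. So part (b) also holds for learners whose hypotheses on texts for $L$ are, from some point on, merely correct and at most $h(\mathrm{Min}(L))$.

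## 4 The Power of Strongly Non U-Shaped Learning

We now determine how much a grammar must carry so that it never has to be abandoned when it is correct. The following notion abstracts from locking sequences [4] and is related to Angluin's tell-tale sets [2].

**Definition 9.** *A* certificate system *consists of a recursive function $e$ and uniformly r.e. collections $P_x,Q_x$ of finite sets, given by canonical indices. A set $L$* supports *$x$ iff it includes a member of $P_x$, and* refutes *$x$ iff it includes a member of $Q_x$. A number that $L$ supports and does not refute is a* certificate *for $L$.*

*The system* fits *$\mathcal C$ iff every $L\in\mathcal C$ has a certificate, and $W_{e(x)}=L$ for each of its certificates $x$. The least certificate for $L$ is denoted by $\mathrm{cert}(L)$.*

**Theorem 10.** *If a certificate system fits $\mathcal C$, then there are a nondecreasing recursive function $G$ and a strongly non U-shaped learner for $\mathcal C$ whose final grammar on every text for $L\in\mathcal C$ is at most $G(\mathrm{cert}(L))$.*

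**Proof.** We use poisoning, with the case distinction of [3] on whether $\mathbb N\in\mathcal C$. The additional task is to reach the *least* certificate without leaving a correct grammar on the way.

For each finite $F$ we define an r.e. set $Z(F)\supseteq F$ outside $\mathcal C$, uniformly in $F$. If $\mathbb N\notin\mathcal C$, let $Z(F)=\mathbb N$. Otherwise fix a certificate $x_0$ for $\mathbb N$ and a set $D\in P_{x_0}$, and let $Z(F)=F\cup D$. Then $x_0$ is a certificate for $F\cup D$ while $W_{e(x_0)}=\mathbb N$, so $F\cup D\notin\mathcal C$.

For $a\le x$, let the grammar $v(x,a)$ enumerate $W_{e(x)}$ until it discovers that the part $F$ enumerated so far refutes $x$ or supports more than $a$ numbers below $x$. If this happens, it enumerates $Z(F)$ and nothing else. So there are two cases.

- If $W_{e(x)}$ does not refute $x$ and supports at most $a$ numbers below $x$, then $W_{v(x,a)}=W_{e(x)}$.
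- Otherwise $W_{v(x,a)}\notin\mathcal C$.

On input $\sigma$, the learner enumerates $P_x$ and $Q_x$ for $|\sigma|$ steps, for each $x\le|\sigma|$. It takes the least such $x$ that $\mathrm{rng}(\sigma)$ is seen to support and not seen to refute. It outputs $v(x,a)$, where $a$ counts the numbers below $x$ seen to be supported. If there is no such $x$, it outputs a fixed grammar for $Z(\emptyset)$.

Consider a text for $L\in\mathcal C$. Every number below $\mathrm{cert}(L)$ that $L$ supports is also refuted by $L$. Hence the learner converges to $v(\mathrm{cert}(L),a)$, where $a$ counts these numbers, and this is a grammar for $L$. We may take $G(x)=\max\{v(x',a):a\le x'\le x\}$.

Now suppose that the output on a prefix $\sigma$ is correct. It then has the form $v(x,a)$ and falls under the first case. So $L=W_{e(x)}$ does not refute $x$ and supports at most $a$ numbers below $x$. At $\sigma$ the learner has already seen $a$ such numbers supported. By the choice of $x$, it has seen all of them refuted. Consequently it selects the same $x$ and $a$ on all longer prefixes. □

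The first application shows that the degree in Theorem 6 cannot be raised.

**Corollary 11.** *Every* **EX**-*learnable class has a strongly non U-shaped learner with a $K'$-recursive size bound.*

**Proof.** Let $M$ learn $\mathcal C$. For each string $\tau$, identified with its code, put
$$e(\tau)=M(\tau),\qquad P_\tau=\{\mathrm{rng}(\tau)\},\qquad Q_\tau=\{\mathrm{rng}(\tau\eta):M(\tau\eta)\ne M(\tau)\}.$$
A certificate for $L$ is a string over $L$ after which no data from $L$ make $M$ change its output. For $L\in\mathcal C$, such a string exists by the locking sequence lemma [4], and the output on it must be correct. So the system fits $\mathcal C$.

Whether $\tau$ is a certificate for $W_i$ is decidable in $K$. Hence $K'$ computes the function $h$ with $h(i)=G(\mathrm{cert}(W_i))$ if $W_i$ has a certificate, and $h(i)=0$ otherwise. This is a size bound for the learner of Theorem 10. □

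**Theorem 12.** *For a class $\mathcal C$ of r.e. languages, the following are equivalent.*

(a) *$\mathcal C$ has a parsimonious, strongly non U-shaped learner.*

(b) *There are a recursive $u$ and a parsimonious learner for $\mathcal C$ which, on each text for $L\in\mathcal C$, changes a correct grammar at most $u(\mathrm{Min}(L))$ times.*

(c) *Some certificate system fits $\mathcal C$ with $\mathrm{cert}(L)$ bounded by a recursive function of $\mathrm{Min}(L)$ for $L\in\mathcal C$.*

**Proof.** Clearly (a) implies (b), and (c) implies (a) by Theorem 10.

Let $M$ be as in (b), with recursive size bound $h$. For a finite set $S$, let $c_S(\tau)$ count the mind changes of $M$ along $\tau$ that leave a grammar in $S$. For $x$ coding a triple $(i,S,k)$, put $e(x)=i$ and
$$P_x=\{\mathrm{rng}(\tau):M(\tau)=i,\ i\in S,\ c_S(\tau)=k\},\qquad Q_x=\{\mathrm{rng}(\tau):c_S(\tau)>k\}.$$

Suppose that $x$ is a certificate for $L\in\mathcal C$, supported through $\tau$. A mind change on an extension of $\tau$ over $L$ would refute $x$. So $M$ converges to $i$ on a text for $L$, and $W_i=L$.

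To find a small certificate for $L$, let $S$ be the set of grammars for $L$ up to $h(\mathrm{Min}(L))$. On strings over $L$, the function $c_S$ attains a maximum $k\le u(\mathrm{Min}(L))$. Extend a string attaining it, over $L$, until $M$ outputs some $i\in S$. The count is still $k$, so $(i,S,k)$ is a certificate. Its code is bounded by a recursive function of $\mathrm{Min}(L)$. □

So a bounded number of *syntactic* departures from correct grammars can always be removed without losing parsimony. Theorem 6 shows that a bounded number of *semantic* departures cannot. Its learner often changes a correct grammar, but all except $n$ of the excursions turn out to leave the language unchanged.

## 5 Parsimonious Learning of Functions

A grammar may be wrong by omitting elements, and adding them may spoil it for a smaller target language. For total functions this difficulty disappears. Programs that disagree are eventually caught disagreeing, and programs that do not can be merged. Our second main result combines such amalgamation [10] with the use of a counter to keep programs small [11].

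**Theorem 13.** *For every function learner $M$ there are a function learner $N$ and a constant $c$ with the following property. If $M$ converges on a total function $f$ to a correct program $e$ with $u$ U-shapes, then $N$ makes no U-shape on $f$ and converges to a correct program that is at most $c(e+1)(u+1)^2$.*

**Corollary 14.** *A class of total recursive functions has a parsimonious non U-shaped function learner iff it has a parsimonious function learner whose number of U-shapes on each member $f$ is bounded by a recursive function of $\mathrm{Min}(f)$.*

**Proof of the theorem.** Given $f$, let $e_v=M(f{\upharpoonright}v)$. We divide the positions $v=0,1,\dots$ into intervals called *epochs*. Position $0$ starts an epoch. If the epoch of $v-1$ started at $a$, then $v$ starts a new one iff two of $e_a,\dots,e_{v-1}$ halt within $v$ steps, with different values, on some input below $v$.

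Let $\mathrm{pool}(v)$ be the set of programs output in the epoch of $v$, up to and including position $v$. Let $\mathrm{rank}(v)$ be one more than the number of earlier epochs in which $e_v$ was output. All of this is computable from $f{\upharpoonright}v$, so it is defined along any finite sequence.

For $k\ge1$, the program $g(d,k)$ works in two phases.

1. It computes $\beta=\varphi_d{\upharpoonright}t$ for $t=0,1,\dots$, until it reaches a $t$ such that $e_t=d$ and $\mathrm{rank}(t)=k$ along $\beta$. It adopts $\beta$ as its first $t$ values.
2. With $v=|\beta|$, it runs the programs of $\mathrm{pool}(v)$ in parallel on input $v$ and appends the first result to $\beta$. If $v+1$ starts a new epoch along $\beta$, it defines no further values. Otherwise it repeats this phase.

Pairs $(d,k)$ can be coded by numbers of size $O((d+1)k^2)$, by writing a self-delimiting code of $k$ into the low-order bits. Since $\varphi$ is optimal, we may assume $g(d,k)=O((d+1)k^2)$.

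Call $t$ *verified* if $\varphi_{e_t}(x)=f(x)$ for all $x<t$. On input $f{\upharpoonright}s$, the learner $N$ finds the largest $t\le s$ that is seen to be verified when each computation is run for $s$ steps. It outputs $g(e_t,\mathrm{rank}(t))$. Position $0$ always qualifies, and the chosen $t$ is nondecreasing in $s$.

Assume now that $M$ converges on $f$ to a correct program $e$, with $u$ U-shapes. Then the chosen $t$ tends to infinity.

*Claim 1. There is a last epoch, and every program output in it agrees with $f$ wherever it halts.*

An epoch that starts after $M$ has converged contains only $e$ and never ends. The last epoch contains $e$, so a program in it that contradicted $f$ would eventually end it.

*Claim 2. For verified $t$, the program $g(e_t,\mathrm{rank}(t))$ computes $f$ iff $t$ lies in the last epoch and, for every $v\ge t$, some program in $\mathrm{pool}(v)$ halts on $v$.*

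Let $t'\le t$ be the first position in the epoch of $t$ at which $e_t$ is output. Since $t$ is verified, Phase 1 ends with $\beta=f{\upharpoonright}t'$. If this epoch is not the last, Phase 2 deviates from $f$, gets stuck, or stops at the end of the epoch. In none of these cases does it compute $f$.

If the epoch is the last, all appended values are correct by Claim 1. So the program computes $f$ iff, for each $v\ge t'$, some member of $\mathrm{pool}(v)$ halts on $v$. For $t'\le v<t$, the program $e_t$ is such a member. This proves the claim.

The condition in Claim 2 passes from $t$ to all larger positions. Hence $N$ makes no U-shape. For all large $t$ the condition holds, $e_t=e$, and $\mathrm{rank}(t)$ is the total number $k$ of epochs containing $e$. So $N$ converges to the correct program $g(e,k)$.

*Claim 3. $k\le 2u+2$.*

Let $J_1<\dots<J_k$ be the epochs containing $e$. Each $J_j$ with $j<k$ ends, so it contains two conflicting programs, at least one of them wrong. For each even $j<k$, the learner $M$ is thus correct somewhere in $J_{j-1}$, wrong somewhere in $J_j$, and correct somewhere in $J_{j+1}$. Therefore $u\ge\lfloor(k-1)/2\rfloor$. The claim and the size estimate follow. □

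The next theorem shows that Corollary 14 needs its bound on the number of U-shapes. It also shows that the resulting learner cannot always be made strongly non U-shaped.

**Theorem 15.** *There are classes $\mathcal F_a$ and $\mathcal F_b$ of total recursive functions for which the following holds, both for function learners and for learners of the graphs from text.*

(a) *$\mathcal F_a$ has a learner with a linear size bound. If a learner for $\mathcal F_a$ has size bound $h$ and makes at most $u(\mathrm{Min}(f))$ U-shapes on each $f\in\mathcal F_a$, then $K'\le_T h\oplus u$.*

(b) *$\mathcal F_b$ has a non U-shaped learner with a linear size bound. Every size bound of a strongly non U-shaped learner for $\mathcal F_b$ computes $K'$.*

**Proof.** By Remark 5, it suffices to construct function learners and to prove the lower bounds for text learners. The two classes come from versions (a) and (b) of one construction.

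Let $z\in I_{\langle m,p\rangle}$ and $b_s=\max(W_{p,s}\cup\{0\})$. For a finite sequence $\beta$, write $E(\beta)$ for the value of $\varphi_m$ on the string $\langle0,\beta(0)\rangle,\langle1,\beta(1)\rangle,\dots$. We build a partial recursive function $\psi_z$ as the union of a growing sequence $\alpha$, which initially has the single term $z$. At each stage $s$ the construction is running or waiting. It starts out running.

*Running.* Append $0$ to $\alpha$. Look for a number $i$ and a prefix $\gamma\preceq\alpha$ such that

- $i\le b_s$, $i<|\alpha|$, and $i$ has so far been *charged* at most $b_s$ times;
- $E(\gamma)$ converges to $i$ within $s$ steps;
- $\gamma$ extends the value that $\alpha$ had at the end of the previous wait, if there was one.

If they exist, charge the least such $i$ and begin to wait.

*Waiting.* Let $i$ be the number charged last. Look for $y\in I_{\langle z,|\alpha|\rangle}$ and $t\le s$ such that, for $\beta=\alpha\,(y+1)\,0^t$, the computation $E(\beta)$ converges within $s$ steps to a number $j$ satisfying the relevant condition below.

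- Version (a): $\langle x,0\rangle\in W_{j,s}$ for some $x\ge|\beta|$. Then replace $\alpha$ by $\beta\,0^{x-|\beta|}\,1$.
- Version (b): $j\ne i$. Then replace $\alpha$ by $\alpha\,(y+1)\,0^s$.

If the search succeeds, the wait *ends with $y$* and the construction resumes running. Otherwise $\alpha$ stays unchanged.

To a wait at $\alpha$ belong the functions $f_y=\alpha\,(y+1)\,0^\infty$ with $y\in I_{\langle z,|\alpha|\rangle}$. In either version the class contains, for every $z$,

- all incompressible $f_y$ belonging to a wait that never ends;
- $\psi_z$, provided that $W_p$ is finite, every wait ends, and $\psi_z$ is incompressible.

If $W_p$ is finite and $b=\lim_s b_s$, there are at most $(b+1)^2$ waits. If they all end, $\psi_z$ is total.

*Claim 1. Both classes have a function learner with a linear size bound, and in version (b) it is non U-shaped.*

Let $g_0(z)$ be a program for $\psi_z$. The program $g_1(y)$ first searches for the wait to which $y$ belongs. In version (a) it then computes $f_y$. In version (b) it defines the values $\alpha\,(y+1)$ and appends one $0$ at each stage of the wait. If the wait ends with $y$, it continues as $\psi_z$. This is consistent, because it has appended at most $s$ zeros by stage $s$. We take $g_0$ and $g_1$ to be linear.

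On the empty sequence, $M$ outputs a program for the empty function. On a sequence $\delta$ with $\delta(0)=z$, it simulates $|\delta|$ stages. If the construction is then waiting at $\alpha$, and $\alpha\,(y+1)\preceq\delta$ for some $y\in I_{\langle z,|\alpha|\rangle}$, it outputs $g_1(y)$. Otherwise it outputs $g_0(z)$.

On a member $\psi_z$ of the class, $M$ converges to $g_0(z)$. On a member $f_y$, it converges to $g_1(y)$. Remark 3 gives a linear size bound.

In version (b), an output $g_1(y')$ on a member of the class either comes from an endless wait or computes $\psi_z$. Thus, on a member $\psi_z$, every output after the first is correct. On a member $f_y$, all outputs compute finite functions until $g_1(y)$ appears, and $g_1(y)$ is then kept. So $M$ is non U-shaped.

*Claim 2. The lower bounds hold.*

Let $\varphi_m$ learn the class from text, and let $W_p$ be finite, with $b$ as above.

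First, every wait ends, for every $z\in I_{\langle m,p\rangle}$. Otherwise the class would contain an incompressible $f_y$ belonging to an endless wait. By Remark 3, $\mathrm{Min}(f_y)\ge\langle z,|\alpha|\rangle\ge|\alpha|>i$. On long prefixes $\beta$ of $f_y$, the value $j=E(\beta)$ is a grammar for the graph of $f_y$. It therefore satisfies the conditions of both versions, and the wait would end.

So all these $\psi_z$ are total, and they differ at $0$. Choose an incompressible one. It belongs to the class.

Suppose that $E$ converges along $\psi_z$ to some $i\le b$. Then $i$ is charged $b+1$ times, since otherwise a further wait would begin after the last one. Each of these charges yields prefixes $\gamma\prec\beta$ of $\psi_z$ with $E(\gamma)=i$, and the $\gamma$ of any later charge extends this $\beta$.

In version (a), $E(\beta)$ is wrong, since it enumerates $\langle x,0\rangle$ while $\psi_z(x)=1$. So the learner makes at least $b+1$ U-shapes. In version (b), $E(\beta)\ne i$, so the learner is not strongly non U-shaped.

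Under the hypotheses of (a), it follows that $\max(h,u)$ exceeds $b$ at $\mathrm{Min}(\psi_z)$. Under those of (b), the size bound itself does. Since $\mathrm{Min}(\psi_z)$ is bounded by a recursive function of $p$, Remark 4 completes the proof. □

**Remark 16.** The logarithmic cost in Theorem 13 has the right order. In version (a), each wait causes at most one U-shape of $M$, so $M$ makes at most $(b+1)^2$ U-shapes on $\psi_z$. Given any non U-shaped function learner for $\mathcal F_a$, apply Claim 2 to the text learner it induces. Its final program for the chosen $\psi_z$ then has at least $\log_2(b+1)-O(1)$ bits. The final program of $M$ is bounded by a recursive function of $p$, whereas $b$ exceeds any such function for suitable $p$. Hence $o(\log u)$ additional bits do not suffice.

## 6 Summary, Discussion and Further Problems

Without a size bound, U-shapes are unnecessary for both languages and functions. With a recursive size bound the situation is as follows.

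**Corollary 17.** *For learning languages from text,*
$$\mathbf{SNU}\subsetneq\mathbf U_0\subsetneq\mathbf U_1\subsetneq\mathbf U_2\subsetneq\dots\subsetneq\bigcup_n\mathbf U_n\subsetneq\mathbf{MEX}.$$
*For learning total recursive functions by function learners,*
$$\mathbf{SNU}\subsetneq\mathbf U_0=\mathbf U_1=\mathbf U_2=\dots=\bigcup_n\mathbf U_n\subsetneq\mathbf{MEX}.$$

**Proof.** The inclusions are immediate. In both lines, the first and last are proper by Theorem 15. The rest follows from Corollaries 7 and 14. □

The discussion in [3] connects the necessity of U-shapes with the question of whether human learners converge syntactically or only semantically. The results above supply another possible cause. A learner that converges syntactically and remembers everything may still have to unlearn, simply because its final grammar must be short. The learner of Theorem 6 alternates between a short rule for $X_z$ and tables for finite sets, and it saves space by returning to the very same rule. This is only an analogy with child development. Our classes are artificial, and U-shapes are forced on some texts, not on all.

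Three problems remain. Theorem 12 characterizes **SNU**, but we have no corresponding characterization of the levels $\mathbf U_n$ for languages. We do not know whether the learner in Theorem 13 can be made decisive at a comparable cost. Finally, it would be interesting to know whether parsimony forces U-shapes in restricted grammar formalisms, where size is measured within the formalism and poisoning need not be available.

## References

1. Andris Ambainis, John Case, Sanjay Jain and Mandayam Suraj. Parsimony hierarchies for inductive inference. *Journal of Symbolic Logic*, 69:287–327, 2004.
2. Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.
3. Ganesh Baliga, John Case, Wolfgang Merkle, Frank Stephan and Rolf Wiehagen. When unlearning helps. *Information and Computation*, 206:694–709, 2008.
4. Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
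5. Lorenzo Carlucci and John Case. On the necessity of U-shaped learning. *Topics in Cognitive Science*, 5:56–88, 2013.
6. Lorenzo Carlucci, John Case, Sanjay Jain and Frank Stephan. Non-U-shaped vacillatory and team learning. *Journal of Computer and System Sciences*, 74:409–430, 2008.
7. John Case, Sanjay Jain and Arun Sharma. Vacillatory learning of nearly minimal size grammars. *Journal of Computer and System Sciences*, 49:189–207, 1994.
8. John Case and Timo Kötzing. Solutions to open questions for non-U-shaped learning with memory limitations. In *Algorithmic Learning Theory (ALT 2010)*. Springer, 2010.
9. John Case and Samuel Moelius. Optimal language learning from positive data. *Information and Computation*, 209:1293–1311, 2011.
10. John Case and Carl Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.
11. Keh-Jiann Chen. Tradeoffs in the inductive inference of nearly minimal size programs. *Information and Control*, 52:68–86, 1982.
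12. Rūsiņš Freivalds. Minimal Gödel numbers and their identification in the limit. In *Mathematical Foundations of Computer Science*, Springer LNCS 32:219–225, 1975.
13. Mark Fulk, Sanjay Jain and Daniel Osherson. Open problems in "Systems That Learn". *Journal of Computer and System Sciences*, 49:589–604, 1994.
14. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
15. Sanjay Jain and Arun Sharma. Program size restrictions in computational learning. *Theoretical Computer Science*, 127:351–386, 1994.
16. Efim Kinber. On a theory of inductive inference. In *Fundamentals of Computation Theory*, Springer LNCS 56:435–440, 1977.
17. Timo Kötzing and Raphaela Palenta. A map of update constraints in inductive inference. *Theoretical Computer Science*, 650:4–24, 2016. arXiv:1404.7527.
18. Gary Marcus, Steven Pinker, Michael Ullman, Michelle Hollander, T. John Rosen and Fei Xu. *Overregularization in Language Acquisition*. Monographs of the Society for Research in Child Development, 57(4), 1992.
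19. Albert Meyer. Program size in restricted programming languages. *Information and Control*, 21:382–394, 1972.
20. Gisela Schäfer-Richter. *Über Eingabeabhängigkeit und Komplexität von Inferenzstrategien*. Ph.D. thesis, RWTH Aachen, 1984.
21. Claus-Peter Schnorr. Optimal enumerations and optimal Gödel numberings. *Mathematical Systems Theory*, 8:182–191, 1974.
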